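# The Complexity of Choosing an Initial State in Symmetric Connectionist Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If all weights of a discrete Hopfield network have the same sign, then from the all-equal state some sequence of at most $N$ moves reaches a global minimum. We ask whether general networks have an easily computed initial state of this kind, and show that they do not unless PLS = FP. For an absolute constant $c>0$, it is PLS-hard to find a state from which *some* sequence of at most $2^{cN}$ moves reaches *some* stable state. It is NP-hard to find a state from which a global minimum can be reached at all. Unconditionally, we construct networks in which every path to stability is exponentially long from all but an exponentially small fraction of the states. Earlier lower bounds for all paths start from a state chosen by the designer of the network.

## 1 Initial States of Connectionist Networks

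A discrete Hopfield network [Hop82] computes by changing one node at a time until its energy reaches a local minimum. Anyone who uses such a network for optimization has two choices to make:

1. the state in which the network starts;
2. the order in which unstable nodes fire.

The second choice has been studied thoroughly. Finding a stable state is PLS-complete, and there are networks with an initial state from which every firing order takes exponential time [SY91]. There are even such networks of degree four [MT10, MS23]. Kaznatcheev and Volgering [KV26] survey these results and give an example of pathwidth three with ternary constraints. In all of them the initial state is part of the hard instance, and a user is free to start elsewhere.

A result of Kasif, Banerjee, Delcher and Sullivan shows how much this freedom can be worth. When all connections are inhibitory, a suitable firing order takes the all-equal state to a *global* minimum in at most $N$ moves [KBDS93, Prop. 5]. When all are excitatory, that state is already a global minimum. They inferred that exponential lower bounds for all paths require weights of both signs. For prescribed initial states this inference fails, since the lower bound of [SY91] holds for inhibitory networks. But their result raises a question that appears not to have been asked.

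> Given an arbitrary network, can we efficiently find an initial state from which a short path to a stable state exists?

We do not ask for the path, and this is why the question is not settled by PLS-completeness. For inhibitory networks the path is PLS-hard to find, while the initial state is trivial.

We answer the question in the negative. Section 2 states the problem. In Section 3 we show that any two inputs to a network share a good initial state, which rules out the obvious approach to hardness. In Section 4 we prove NP-hardness when the destination must be a global minimum. Section 5 constructs variables that move slowly however they are initialized. Section 6 uses them to prove the main result, Proposition 10: finding a state within $2^{cN}$ moves of stability is as hard as finding a stable state. Section 7 gives the unconditional bound for almost all initial states. Thus, once the user chooses the initial state, the boundary between one sign and two proposed in [KBDS93] is real. Borrowed techniques are credited where they are used.

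## 2 The Model and the Good Start Problem

A *network* on $N$ nodes is a symmetric integer matrix $W$ with zero diagonal. Its states are the vectors $x\in\{+1,-1\}^N$, and its energy is $J(x)=-x^{\mathrm T}Wx$.

A *flip* changes one node. A *move* is a flip that does not raise the energy, and a *run* is a finite sequence of moves. A state is *stable* if no flip lowers the energy. The usual threshold law allows only moves that strictly lower the energy, so admitting neutral moves only strengthens our lower bounds.

A state is *$T$-good* if some run of at most $T$ moves leads from it to a stable state. We consider two problems.

**Good Start**$(T)$

Input: a network on $N$ nodes.
Output: a $T(N)$-good state.

**Global Start**

Input: a network.
Output: a state from which some run, of any length, ends at a global minimum.

Both problems always have a solution. Recall that PLS is the class of local search problems of [JPY88]. We use two known facts: finding a stable state of a network is PLS-complete [SY91], and finding a global minimum is NP-hard [Kar72].

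It is convenient to work with *quadratic energies*, that is, rational polynomials of degree at most two in 0/1 variables. Moves, runs and stability are defined as above. We write $[\,\cdot\,]$ for the indicator of a condition, so $[a\ne b]=a+b-2ab$. Linear terms correspond to thresholds, which can be removed without clamping any node.

**Proposition 1** *From a quadratic energy $Q$ on $n$ variables we can construct, in polynomial time, a network on $2n+2$ nodes and two easily computed maps $z^1,z^2$ from its states to $\{0,1\}^n$ with the following properties. Both maps send stable states to stable states, global minima to global minima, and the uniform distribution to the uniform distribution. Every run of the network is sent by at least one of the two maps to a run of $Q$ with no more moves.*

The proof is in the Appendix.

We write $Q_1\gg Q_2\gg\dots\gg Q_s$ for $\sum_t M^{s-t}Q_t$, where $M$ is large enough that the sum orders states lexicographically by $(Q_1,\dots,Q_s)$. Polynomially many bits suffice for $M$. Whether a flip raises or lowers this sum is decided by the first $Q_t$ that it changes.

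## 3 A Common Start for Two Inputs

To prove hardness, one would like a good initial state to reveal a solution one bit at a time. This calls for a device that settles slowly unless it was initialized for the correct value of an input bit. No such device exists. Clamping input nodes to two different patterns gives two energies with the same quadratic part, and the following proposition then applies.

**Proposition 2** *Let $Q^0,Q^1$ be quadratic energies whose difference is affine. There is a single state from which, for each $b\in\{0,1\}$, a strictly descending run of $Q^b$ reaches a global minimum of $Q^b$ and flips no variable twice.*

**Proof:** Choose global minima $y^0,y^1$ of the two energies at the least possible Hamming distance, and let $D$ be the set on which they differ. Fix the other variables at their common values. After complementing variables, $y^0$ and $y^1$ correspond to the subsets $\emptyset$ and $D$ of $D$, and

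$$Q^b(S)=Q^b(\emptyset)+\sum_{i\in S}a_i^b+\sum_{\{i,j\}\subseteq S}q_{ij}.$$

Put $q(i,S)=\sum_{j\in S}q_{ij}$. For nonempty $S\subseteq D$ we have $Q^0(S)>Q^0(\emptyset)$, by the choice of $y^0,y^1$, and also $Q^1(D\setminus S)\ge Q^1(D)$. Adding these gives

$$\sum_{i\in S}\bigl(a_i^0-a_i^1-q(i,D\setminus S)\bigr)>0 .$$

Starting with $S=D$, repeatedly take an $i\in S$ whose summand is positive, place it last among the members of $S$, and delete it from $S$. This orders $D$ so that $a_i^0-a_i^1-q(i,L_i)>0$, where $L_i$ is the set of elements after $i$.

Now put $X=\emptyset$ and $Y=D$, and process the elements in this order, keeping $X$ and $Y$ equal on the processed elements. When $i$ is reached,

$$\bigl(Q^0(X\cup\{i\})-Q^0(X)\bigr)+\bigl(Q^1(Y\setminus\{i\})-Q^1(Y)\bigr)=a_i^0-a_i^1-q(i,L_i)>0 .$$

So either adding $i$ to $X$ strictly raises $Q^0$, or removing $i$ from $Y$ strictly raises $Q^1$. Make one such change. At the end $X=Y$, and the two histories read backwards are the required runs. □

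The merging step resembles the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [BFNS15]. Here the choice of order takes the place of submodularity.

We therefore extract less from an initial state. For each set of $k=36$ bits of the solution, we make it rule out just one of the $2^k$ possible patterns.

## 4 Starting Toward a Global Minimum

A *triangle* $\Delta$ is a set of three variables. Let $\operatorname{mix}(\Delta)$ be 0 if they are unanimous and 1 otherwise. This is half the number of disagreeing pairs, so it is quadratic.

A *label* of a triangle consists of a bit $s$ and a choice of one of its variables, $c$. Call the other two $a$ and $b$, in a fixed order, and put

$$A=[a\ne s],\qquad B=[b\ne s],\qquad C=[c\ne s],\qquad H=A+B-5C.$$

The triangle *fits* the label if $A=B=0$, and it is at the label's *goal* if $A=B=C=1$. Every state fits some label. The term $H$ favors the goal over the opposite unanimous state, but it also holds $a$ and $b$ in place when the triangle fits.

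A *cell* consists of two triangles $\Delta,\Delta'$. Let $\operatorname{dis}(\Delta,\Delta')$ be the number of disagreeing pairs with one variable in each triangle. A label of a cell is a label for each of its triangles. Let $I$ be the set of these labels, so $|I|=k=36$. For $i\in I$, let $H_i$ be the sum of the two terms $H$. For $\pi\in\{0,1\}^I$, let $\pi^i$ denote $\pi$ with coordinate $i$ changed.

A *tester* with inputs $v=(v_i)_{i\in I}$ has a *pair* of variables $(p_i,p_i')$ for each $i\in I$, and a cell $(\Delta_j,\Delta_j')$ for each $j\in\{0,1\}^I$. It has two quadratic energies:

$$E_1=\sum_{i\in I}\Bigl(12[p_i\ne p_i']+[p_i\ne v_i]+[p_i'\ne v_i]\Bigr),$$

$$E_2=\sum_j\Bigl(12\operatorname{mix}(\Delta_j)+12\operatorname{mix}(\Delta_j')+\tfrac1{10}\operatorname{dis}(\Delta_j,\Delta_j')+\sum_{i\in I}[p_i\ne j_i]\,H_i(\Delta_j,\Delta_j')\Bigr).$$

Call the innermost sum the *field* on cell $j$. It is zero when $p=j$, and it is $H_i$ when $p=j^i$.

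The tester is *settled* if $p=v$ and, for every $i$, both triangles of cell $v^i$ are at their goals under label $i$.

Each state of a tester determines a *forbidden pattern*, as follows. Let $j$ be the value of $p$, and let $i$ be the first label that both triangles of cell $j$ fit. The forbidden pattern is $j^i$.

**Proposition 3** *Consider a sequence of flips in which each flip of a pair variable raises $E_1$ by less than $1$, and each flip of a cell variable raises $E_2$ by less than $1/10$. The inputs may flip arbitrarily. If the tester ends settled, then its final input is not the forbidden pattern of its initial state.*

**Proof:** Let $j^i$ be the forbidden pattern, and suppose that the tester ends settled with $v=p=j^i$. Then both triangles of cell $j$ end at their goals under label $i$. We show instead that at all times at least one of them fits this label.

Breaking a unanimous pair raises $E_1$ by at least 11, so each pair undergoes at most one flip. Hence $p$ changes exactly once, from $j$ to $j^i$. The field on cell $j$ is zero before this change and $H_i$ after it.

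Consider the period before the change. Flipping a variable in the majority of its triangle never lowers $\operatorname{mix}$. If the two triangles have the same majority, such a flip also raises $\operatorname{dis}$ by at least 1, so it is excluded. Thus, once the majorities agree, only minority variables flip. This preserves both majorities and destroys no fit.

Suppose that a fit is destroyed during this period, first in $\Delta$, say. The variable flipped was in the majority of $\Delta$, so the two majorities differed. Also $\Delta$ was not unanimous, since otherwise the flip would cost at least $12-3/10$. The flip therefore reverses the majority of $\Delta$. Now the majorities agree, and $\Delta'$ fits for the rest of the period.

After the change, flipping $a$ or $b$ in a fitting triangle raises $E_2$ by at least $1-3/10$. So a triangle that fits at the time of the change fits to the end. □

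One forbidden pattern on each set of $k$ coordinates leaves few possibilities. This pruning idea is familiar from the study of approximable sets [BKS95].

**Proposition 4** *Let $n\ge k$, and let one pattern be forbidden on each set of $k$ coordinates. Then $O(n^{k-1})$ strings in $\{0,1\}^n$ avoid all forbidden patterns, and they can be listed in polynomial time.*

**Proof:** Let $S_t$ be the set of strings of length $t$ that avoid the forbidden patterns on subsets of the first $t$ coordinates. The Sauer–Shelah lemma [Sau72, She72] says that a subset of $\{0,1\}^t$ which misses a pattern on every $k$ coordinates has at most $\sum_{i<k}\binom ti$ members. We compute $S_{t+1}$ by testing both extensions of every member of $S_t$. □

**Proposition 5** *Global Start is NP-hard. One solution of one instance suffices to find a global minimum of a given network in polynomial time.*

**Proof:** Write the given energy as a quadratic $F$ on $\{0,1\}^n$, with $n\ge k$. Attach a tester to each set of $k$ variables. Choose a rational $\eta>0$ such that $\eta E_2$ varies by less than 1, and put

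$$Q=F\gg\sum_{\text{testers}}(E_1+\eta E_2).$$

A global minimum of $Q$ minimizes $F$. It also has $E_1=0$ in every tester, so $p=v$ and cell $v^i$ has field $H_i$. The quantity $12\operatorname{mix}+H$ equals $-3$ at the goal and is nonnegative elsewhere, while $\operatorname{dis}/10$ lies in $[0,9/10]$. Hence every tester is settled.

Every run of $Q$ satisfies the hypothesis of Proposition 3. So if a state can reach a global minimum, the list that Proposition 4 builds from its forbidden patterns contains a minimizer of $F$.

Now apply Proposition 1 to $Q$. Given a solution $x$ of Global Start for the resulting network, build the lists for $z^1(x)$ and $z^2(x)$, and output their best entry. □

## 5 Variables That Are Slow from Every Start

Proposition 5 says nothing about Good Start, because a badly initialized tester simply stops at a local minimum. We need a mechanism that eventually repairs every tester, but cannot do so quickly however it is initialized. An ordinary exponential counter will not do, since it can be started in its final state.

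The mechanism will use *dials*, which are variables with values in $[0,1]$. A *dial energy* has the form

$$E(y,u)=E_0(y)+\sum_{\rho=1}^R u_\rho\, g_\rho(y),$$

where $y$ is a 0/1 vector, $E_0$ is quadratic, and each *slope* $g_\rho$ is affine. We say that $(y,u)$ is *at rest* if no flip in $y$ lowers $E$, every dial of positive slope is 0, and every dial of negative slope is 1.

**Proposition 6** *Fix positive integers $b$ and $K$, and put $\theta=4/K$ and $\kappa=K^2+147$. Let $E$ be a dial energy in which each slope depends on at most $b$ variables, and let $d\ge1$. In time polynomial in $d$ and the size of $E$ we can construct a quadratic energy $Q(y,z)$, with $O(R+d)$ new variables $z$, and affine functions $u_\rho(z)\in[0,1]$, such that:*

*(a) A move of $Q$ that flips a variable of $y$ does not raise $E$.*

*(b) In every stable state of $Q$, the pair $(y,u)$ is at rest.*

*(c) For every run of at most $2^d$ moves and every $\rho$, the sequence of states can be cut into at most $\kappa$ consecutive blocks, on each of which $u_\rho$ varies by at most $\theta$.*

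Note that (c) holds from every initial state, and that $\kappa$ depends only on $K$.

**Proof:** *Counters.* A *counter* is a sequence of variables $z_1,\dots,z_L$, with $L$ odd, carrying the energy

$$\operatorname{Inv}=\sum_{i<j}(1-z_i)z_j .$$

Its *count* is the number of ones. If $n$ of the other variables are 1, then raising $z_i$ changes $\operatorname{Inv}$ by $i-1-n$. This has two consequences.

(i) A flip leaves $\operatorname{Inv}$ unchanged exactly when it flips some $z_i$ and takes the count from $i-1$ to $i$ or from $i$ to $i-1$.

(ii) A counter of count $n$ that is not in the state $1^n0^{L-n}$ has a zero at some position $i\le n$, and raising it lowers $\operatorname{Inv}$.

For each dial take a *main counter* of length $2K-1$. Take also *delay counters* $Z_1,\dots,Z_d$ of length 17. Variables at odd positions are called *exposed*, and those at even positions are called *gates*, except that all variables of $Z_d$ are exposed. Let $u_\rho$ be the average of the $K$ exposed variables of main counter $\rho$.

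The *signal* of $Z_t$ is $z_1+z_{17}-1\in\{-1,0,1\}$. All main counters listen to $Z_1$, and $Z_t$ listens to $Z_{t+1}$ for $t<d$. Let $(\alpha_a,\beta_a)$, $a=0,1,2,\dots$, run periodically through the four elements of $\{+1,-1\}^2$. The gate $z_{2a}$ of a counter listening to the signal $\sigma$ receives the term

$$-z_{2a}\,(2\alpha_a\sigma+\beta_a). \tag{1}$$

Let $\Gamma$ be the sum of these terms.

*Control.* Each counter has a *heading* $h$. For main counter $\rho$ it is $-\operatorname{sign}g_\rho(y)$. For $Z_t$ it is $2q_t-1$, where $q_t$ is the output of a Boolean circuit $\mathcal C_t$. A counter is *unfinished* if $h=+1$ and some exposed variable is 0, or if $h=-1$ and some exposed variable is 1. Its *request* is then $h\alpha_a$, where $a$ is the number of its exposed ones.

The circuit $\mathcal C_1$ sets the heading of $Z_1$ to the request of the first unfinished main counter. The circuit $\mathcal C_{t+1}$ sets the heading of $Z_{t+1}$ to the request of $Z_t$. When there is no request, the heading is $+1$.

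The first circuit reads only $y$ and the exposed variables of main counters, and it has size $O(R)$. The circuit $\mathcal C_{t+1}$ reads only $q_t$ and the exposed variables of $Z_t$, and it has constant size. In particular, no circuit reads a gate of a counter.

Build the circuits from NOR elements. Give an element with inputs $e,e'$ and output variable $o$ the term $o(2e+2e'-1)$. We also write $\mathcal C_t$ for the list of these terms in topological order, joined by $\gg$. Let $\Psi_t$ be $1-2q_t$ times the number of exposed ones in $Z_t$. Define

$$Q=\Bigl(\sum\operatorname{Inv}\Bigr)\gg E\gg\mathcal C_1\gg\Psi_1\gg\dots\gg\mathcal C_d\gg\Psi_d\gg\Gamma .$$

The variables $y$ do not occur before $E$. This gives (a), and it shows that no flip in $y$ lowers $E$ in a stable state.

*Proof of (b).* In a stable state every counter has the form $1^n0^{L-n}$, by (ii). Every NOR output is correct, since it first occurs in its own term, which strictly prefers the correct value.

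Suppose that a counter is unfinished. Consider the flip that preserves this form and moves the count one step in the direction of the heading. It leaves $\operatorname{Inv}$ unchanged. If the variable is exposed, the next summand that changes is $E$ or $\Psi_t$, and it decreases, contrary to stability. So the variable is a gate $z_{2a}$. The count is $2a-1$ if $h=+1$ and $2a$ if $h=-1$, so in either case there are $a$ exposed ones. If the signal equals the request $h\alpha_a$, then the flip lowers (1) and changes no other term, again contrary to stability.

It follows that $Z_d$, which has no gates, is finished. The signal of a finished delay counter equals its heading. By downward induction every $Z_t$ is finished. The same argument then shows that there is no first unfinished main counter. This proves (b).

*Proof of (c).* No move raises any $\operatorname{Inv}$. Call a move that lowers it a *drop*. A delay counter has at most $8\cdot9=72$ drops, and a main counter has at most $K^2$. We claim:

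($*$) If a counter with gates has no drop during a stretch of the run, and its count takes two values differing by 8, then the signal it listens to takes both values $+1$ and $-1$ during that stretch.

Suppose first that the count rises by 8. By (i), eight consecutive variables are raised, including four consecutive gates. Two of these gates have $\beta=-1$ and opposite values of $\alpha$. By (1), such a gate can be raised only when $\sigma=\alpha$. If the count falls by 8, use the two gates with $\beta=+1$, which can be lowered only when $\sigma=-\alpha$. This proves ($*$).

A *reversal* of $Z_t$ is a stretch at whose ends its signal has opposite nonzero values, and inside which the signal is zero. Distinct reversals share no move, and any stretch in which the signal takes both nonzero values contains a reversal. Let $n_t$ be the number of reversals of $Z_t$.

During a reversal both $z_1$ and $z_{17}$ flip. If there is no drop, (i) shows that the count takes both values 0 and 17. The reversal then contains two stretches, with no common move, in each of which the count changes by 8. For $t<d$, ($*$) therefore gives $n_{t+1}\ge2(n_t-72)$. Since $n_d\le2^d$,

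$$n_1\le 72\left(1+\tfrac12+\tfrac14+\cdots\right)+\frac{n_d}{2^{d-1}}\le146 .$$

Cut the run at every drop of main counter $\rho$ and at the last move of every reversal of $Z_1$. This gives at most $\kappa$ blocks. By ($*$), the count varies by at most 7 within a block. By (i), the variables of the counter that flip in the block lie among seven consecutive ones. At most four of these are exposed, so $u_\rho$ varies by at most $4/K$. □

Evaluating a circuit with rapidly decreasing weights is standard [SY91]. Nodes that wait at an exact tie for a weak signal from a smaller subnetwork appear in [MT10, MS23], where one prescribed initial state is analyzed. The counters above make such a delay work from all states, even when the slopes fluctuate arbitrarily.

## 6 Starting Toward a Local Minimum

If each tester had its own repair mechanism, the initial state could have all repairs ready to happen. We therefore make many testers share the same dials. Each repair will require a different setting of the dials, and a short run can come close to only a few settings.

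Fix $K=2^{49}$, with $\theta$ and $\kappa$ as in Proposition 6. Put

$$\delta=8\theta=2^{-44},\qquad \nu=\frac{\kappa/\theta+1}{4\theta^2}.$$

Let $m$ be a power of two greater than $2^{2k+1}\nu$, and let $r=128m$. These are absolute constants.

A *module* has $m$ testers with the same inputs $v$. For each $\pi\in\{0,1\}^I$ it also has two *banks* of $r$ dials each:

- Bank $(\pi,1)$ serves all $36m$ pairs. The goal of a pair $(p_i,p_i')$ is $p_i=p_i'=\pi_i$.
- Bank $(\pi,2)$ serves $72m$ triangles. In each tester, and for each $i$, it serves the two triangles of cell $\pi^i$, taken with label $i$.

The pairs or triangles served by a bank are its *latches*. Number them $\ell=1,2,\dots$, and give them distinct nonconstant rows $\xi^\ell$ of the Sylvester–Hadamard matrix of order $r$. These $\pm1$ vectors are orthogonal, and each has sum zero. If $u\in[0,1]^r$ is the vector of dials of the bank, put

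$$\lambda_\ell=\frac2r\langle\xi^\ell,u\rangle\in[-1,1].$$

Let $w_\ell$ indicate that the first variable of latch $\ell$ differs from its goal value. Put

$$\Lambda_\ell=12(p_i-p_i')\ \text{ for a pair},\qquad \Lambda_\ell=-10A+2B+8C\ \text{ for a triangle}.$$

In both cases $\Lambda_\ell$ vanishes when the latch is unanimous. The energy of the bank is

$$\Phi=-\sum_\ell\lambda_\ell\,\bigl(\Lambda_\ell+2^{-\ell-4}w_\ell\bigr).$$

The first term lowers the barrier of a latch as $\lambda_\ell$ approaches 1. The second draws the dials toward the first latch that needs repair.

For $t=1,2$, let $U_t$ be the sum of $E_t$ over all testers and of $\Phi$ over all banks $(\pi,t)$. Let $S_\pi$ be the sum of the dials in banks $(\pi,1)$ and $(\pi,2)$. The energy of the module is

$$U_1+\eta U_2+P\sum_\pi\operatorname{dist}(v,\pi)\,S_\pi ,$$

where $\operatorname{dist}$ is Hamming distance. The rational constant $\eta>0$ is chosen so that $\eta U_2$ varies by less than $1/2$. The integer $P$ exceeds the absolute value of every slope of $U_1+\eta U_2$ in every state. A module is thus a dial energy of constant size.

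For the next three propositions, let $E$ be a sum of module energies and a quadratic function of their inputs. The modules have disjoint testers and dials, and their inputs may be shared variables or constants. Let $Q$ be obtained from $E$ by Proposition 6.

**Proposition 7** *In every stable state of $Q$, every tester is settled.*

**Proof:** By Proposition 6(b), the state is at rest. Fix a module. All dials of banks with $\pi\ne v$ have positive slope, so they are 0. Only banks $(v,1)$ and $(v,2)$ therefore act on the testers.

We use one observation twice. Suppose that all latches of one of these two banks are unanimous, and that $\ell$ is the first latch not at its goal. Since $2^{-\ell}$ exceeds the sum of $2^{-\ell'}$ over the later latches, the slope of dial $\rho$ has the sign of $-\xi^\ell_\rho$. Hence $u_\rho=[\xi^\ell_\rho=1]$ for all $\rho$, and $\lambda_\ell=1$.

*Pairs.* The quantity $12[p_i\ne p_i']-\lambda_\ell\Lambda_\ell$ is nonnegative, and it is zero on a unanimous pair. In a pair that is not unanimous, flipping the variable that differs from $v_i$ would therefore lower $U_1$ by at least $1-1/32$. The term $\eta U_2$ cannot offset this, so all pairs are unanimous.

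If some pair is not at its goal, the first such pair has $\lambda_\ell=1$. Flipping it to $(p_i,p_i')=(1,0)$ again lowers $U_1$ by at least $1-1/32$, a contradiction. Hence $p=v$ in every tester.

*Triangles.* Now cell $v^i$ has field $H_i$. For a triangle served by bank $(v,2)$, with $\lambda=\lambda_\ell$, the terms of $U_2$ that involve it are

$$12\operatorname{mix}+(1+10\lambda)A+(1-2\lambda)B-(5+8\lambda)C, \tag{2}$$

together with the terms in $\operatorname{dis}$ and $w_\ell$. The latter alter the cost of a flip by at most $3/10+1/32<1/2$. So no flip can lower (2) by $1/2$ or more.

Suppose that the triangle is not unanimous. Since $|\lambda|\le1$, flipping its minority variable lowers (2) by at least 1, unless $(A,B,C)=(0,0,1)$ and $\lambda>3/4$. In that case flipping $B$ lowers (2) by $2\lambda-1>1/2$. So all served triangles are unanimous.

If some served triangle is not at its goal, the first one has $(A,B,C)=(0,0,0)$ and $\lambda=1$. Flipping $C$ then lowers (2) by 1, a contradiction. □

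Say that a bank *disturbs* latch $\ell$ during a run if $|\lambda_\ell|>\delta$ at some time.

**Proposition 8** *In a run of $Q$ with at most $2^d$ moves, each bank disturbs at most $\nu$ latches.*

**Proof:** Proposition 6(c) gives fewer than $\kappa r$ cuts in all for the $r$ dials of the bank. List them in order of time, with multiplicity, and divide the run at every $\lceil\theta r\rceil$-th cut. This gives at most $\kappa/\theta+1$ periods, each with fewer than $\theta r$ cuts inside it.

Within a period, at most $\theta r$ dials vary by more than $\theta$. So $u$ varies by at most $2\theta r$ in the 1-norm, and each $\lambda_\ell$ varies by at most $4\theta$. A latch disturbed during the period therefore has $|\lambda_\ell|>4\theta$ in its first state.

By orthogonality, every state satisfies

$$\sum_\ell\lambda_\ell^2\le\frac4{r^2}\cdot r\,\|u\|_2^2\le4 .$$

Hence at most $1/(4\theta^2)$ latches are disturbed in each period. □

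Define the forbidden pattern of a module to be the most frequent forbidden pattern among its testers, with ties broken lexicographically.

**Proposition 9** *Suppose that a run of $Q$ has at most $2^d$ moves and ends in a stable state. Then the final input of each module differs from the forbidden pattern of its initial state.*

**Proof:** At least $m/2^k>2^{k+1}\nu$ testers begin with the module's forbidden pattern. There are $2^{k+1}$ banks, so by Proposition 8 one of these testers has no latch that is disturbed by any bank.

Throughout the run, a flip in this tester changes the bank terms of $U_1$ or $U_2$ by at most $2^k\cdot13\delta<1/10$. By Proposition 6(a), a move of one of its pair variables therefore raises its $E_1$ by less than $1/10+1/2$. A move of one of its cell variables raises its $E_2$ by less than $1/10$. The tester ends settled by Proposition 7, so Proposition 3 applies. □

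We can now prove the main result.

**Proposition 10** *There is an absolute constant $c>0$ such that Good Start$(2^{cN})$ is PLS-hard. Precisely, from any network $G_0$ we can construct in polynomial time a network $G$ on $N$ nodes such that every $2^{cN}$-good state of $G$ yields, in polynomial time, a stable state of $G_0$.*

**Proof:** Write the energy of $G_0$ as an integer quadratic $F$ on $\{0,1\}^n$, adding isolated nodes so that $n\ge k$. Attach a module to each set of $k$ variables. Let $E$ be $MF$ plus the sum of the module energies, where the integer $M$ exceeds the total variation of that sum. In a state at rest, no flip of an original variable lowers $F$.

Apply Proposition 6 with $d=n^k$, and then Proposition 1, to obtain $G$. There are $O(n^k)$ modules of constant size, so $N=O(d)$ with an absolute implied constant. Choose $c$ so that $cN\le d$.

Let $x$ be a $2^{cN}$-good state of $G$. By Proposition 1, one of $z^1(x),z^2(x)$ begins a run of $Q$ that has at most $2^d$ moves and ends in a stable state. The final values of the original variables form a stable state of $F$. By Proposition 9, they avoid the initial forbidden pattern of every module.

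We therefore read off the forbidden patterns of $z^1(x)$ and of $z^2(x)$, build the two lists of Proposition 4, and test each entry for stability. At least one entry passes. □

The reduction never simulates the run, which may be exponentially long. It reads a polynomial list of candidate solutions directly from the initial state. Since a stable state is itself 0-good, we obtain:

**Corollary 11** *For every function $T$ with $0\le T(N)\le2^{cN}$, Good Start$(T)$ can be solved in polynomial time if and only if PLS = FP.*

The exponent is optimal up to the value of $c$, because every state is $2^N$-good. The corollary covers every polynomial-time method of initialization, including the greedy approximation proposed for this purpose in [KBDS93, Section 9]. It holds even if an all-powerful scheduler chooses the firing order afterwards.

The corollary also separates two problems that PLS-completeness treats alike. Stable states are equally hard to find in inhibitory and in general networks. Good starts are trivial in the former and PLS-hard in the latter.

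## 7 Exponential Lower Bound for Almost All Initial States

Yan et al. [YLC+25] report that the hard instances of [MT10] seem to depend on their prescribed start: in their experiments, random starts usually led to fast convergence. Michel and Scott [MS23] prove a superpolynomial bound from random starts, but for *some* runs of a search that flips up to three nodes at once. Our modules give a bound for all runs of the ordinary dynamics, with no complexity assumption.

**Proposition 12** *There is a constant $c'>0$ such that, for every sufficiently large $N$, some network on $N$ nodes has the following property. From all but a $2^{-c'N}$ fraction of its states, every run that ends in a stable state has more than $2^{c'N}$ moves.*

**Proof:** Let $\pi$ be the forbidden pattern of some state of a module. Take $t$ modules with all their inputs fixed to the constant pattern $\pi$. Apply Proposition 6 with $d=t$, and then Proposition 1. The resulting network has $O(t)$ nodes.

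In a uniformly random state of $Q$, each module independently has forbidden pattern $\pi$ with a constant probability $\varepsilon>0$. If this happens in even one module, Proposition 9 shows that the state is not $2^t$-good. By Proposition 1, the fraction of $2^t$-good states of the network is at most $2(1-\varepsilon)^t$.

Choose $t$ to be a sufficiently small constant fraction of $N$, and add isolated nodes to reach $N$. □

## 8 Summary

Networks with weights of one sign have a fixed initial state that lies within $N$ moves of a global minimum. With both signs, finding a state that leads to a global minimum is NP-hard, and finding one within $2^{cN}$ moves of any stable state is PLS-hard. A random initial state can fail with probability exponentially close to one.

Our constants are very large, and we have not tried to reduce them. Two questions remain.

1. Any two inputs share a good start (Proposition 2), while the $2^{36}$ inputs of a module do not (Proposition 9). What is the least number of inputs that can force exponential convergence time from every common start?
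2. Our networks have unbounded degree. Is Good Start still hard at degree four, where exponential lower bounds for prescribed starts are known?

## A Appendix

We prove Proposition 1. Thresholds are usually simulated by edges to a reference node that never moves. We cannot assume that such a node stays fixed, because we do not control the initial state. We use two reference nodes instead, at least one of which must stay fixed.

Take $\pm1$ nodes $o_1,o_2$, and nodes $x_{b,i}$ for $b\in\{1,2\}$ and $1\le i\le n$. Put $z^b_i=(1+o_bx_{b,i})/2$. For $i\ne j$,

$$z^b_iz^b_j=\tfrac14\bigl(1+o_bx_{b,i}+o_bx_{b,j}+x_{b,i}x_{b,j}\bigr).$$

Hence, up to an additive constant and a positive factor,

$$Q(z^1)+Q(z^2)-M\,o_1o_2$$

is the energy of a network with integer weights. Choose the integer $M$ greater than the variation of $Q$.

The quantities $z^1,z^2,o_1,o_2$ are independent coordinates on the state space, and flipping $x_{b,i}$ changes only $z^b_i$. This gives the assertions about stable states, global minima and the uniform distribution.

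When $o_1=o_2$, flipping either reference node raises the energy. When $o_1\ne o_2$, flipping either makes them equal. So in any run at least one reference node $o_b$ never flips. The moves of the nodes $x_{b,i}$ then form a run of $Q$ in the variables $z^b$. □
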